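# Second Order Error Estimates for the Petrov–Galerkin Crank–Nicolson Scheme for Parabolic Optimal Control Problems with First Order State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear-quadratic optimal control problem for the heat equation with finitely many time-dependent controls, box constraints on these controls, and finitely many constraints on weighted spatial means of the state, imposed pointwise in time. It is discretized by the Petrov–Galerkin Crank–Nicolson scheme and linear finite elements on quasi-uniform meshes. For regular and compatible data with a strictly feasible initial state, and under the linear independence condition for first order state constraints, we prove the error bound $\mathcal O(k^2+h^2)$ for the state and for a postprocessed control. The state constraints may have infinitely many junction points and need not satisfy strict complementarity. If several state constraints occur together with control bounds, we assume in addition that the control meets its bounds transversally. An example shows that the temporal order is sharp.

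**Key words.** optimal control, heat equation, state constraints, Crank–Nicolson scheme, postprocessing, error estimates

**AMS subject classifications.** 49M25, 49N60, 65M15, 65M60

## 1. Introduction

This paper deals with the accuracy of a Crank–Nicolson discretization for a parabolic optimal control problem in which both the control and the state are constrained at every instant. In time we use the cG(1) method, whose trial functions are continuous and piecewise linear and whose test functions are piecewise constant. In space we use linear finite elements.

We consider the following problem:

$$\text{Minimize } J(q,u)=\frac12\int_0^T\!\!\int_\Omega (u-\hat u)^2\,dx\,dt+\frac\alpha2\int_0^T|q(t)|^2\,dt \tag{1.1a}$$

subject to the state equation

$$\partial_tu-\Delta u=f+\sum_{i=1}^Dq_ig_i\ \text{ in }(0,T)\times\Omega,\qquad u=0\ \text{ on }(0,T)\times\partial\Omega,\qquad u(0)=u_0, \tag{1.1b}$$

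the control constraints

$$q_i^a\le q_i(t)\le q_i^b\quad\text{for }i=1,\dots,D\text{ and a.a. }t\in(0,T), \tag{1.1c}$$

and the state constraints

$$\int_\Omega u(t,x)\,\omega_j(x)\,dx\le b_j\quad\text{for }j=1,\dots,L\text{ and all }t\in[0,T]. \tag{1.1d}$$

Here $\alpha>0$, and the bounds $q_i^a<q_i^b$ may be infinite.

Without (1.1d), higher order in the time step $k$ is available. Meidner and Vexler [17] proved the estimate $\mathcal O(k^2+h^2)$ for the present scheme, using a postprocessing in the spirit of Meyer and Rösch [18] and an assumption on the active sets. Second order for a related scheme with variational discretization is shown in [5], and almost third order for a discontinuous Galerkin method in [20]. For ordinary differential equations see [9].

With state constraints the known rates are much lower. For constraints of the form (1.1d), Meidner, Rannacher, and Vexler [16] obtained $\mathcal O(k^{1/2}+h)$ up to logarithms for the dG(0) method. Comparable rates hold for semilinear equations [15] and for the Stokes system [14]. These results use a Slater condition, which is weaker than our constraint qualification. Constraints that are also pointwise in space are treated in [4, 6]. For ordinary differential equations with first order state constraints, the Euler scheme has order one [2, 8], and a dual Ritz method reaches order $3/2$ on fixed grids for piecewise smooth solutions [11]. We know of no second order estimate on grids that are not fitted to the junction points.

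There are two obstacles. First, the usual argument pairs the consistency error of the constraints with a measure and thereby bounds only the *square* of the control error. Second, the adjoint state has kinks where a state constraint becomes active, so that the postprocessing of [17] cannot in general exceed order $3/2$; see section 7.

The main result of this paper is that the unmodified scheme, with (1.1d) imposed at the time nodes, is nevertheless of second order. For the discrete optimal state $\bar u_{kh}$ and a new postprocessed control $\tilde q_{kh}$, defined in (3.8), we prove

$$\|\bar q-\tilde q_{kh}\|_{L^2(0,T;\mathbb R^D)}+\|\bar u-\bar u_{kh}\|_{L^2((0,T)\times\Omega)}=\mathcal O(k^2+h^2); \tag{1.2}$$

see Theorem 6.1. The postprocessing is a projection that involves no partial differential equation. We assume quasi-uniform meshes, regular data with a strictly feasible initial state (Assumption 1), and the linear independence condition for first order state constraints (Assumption 2). Nothing else is needed if $L=1$ or if there are no control bounds. In the remaining case we assume that the control meets its bounds transversally (Assumption 3). In no case do we restrict the number of junction points of the state constraints or require strict complementarity for them.

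The key step is a second order estimate, in a negative norm, for a system of one-dimensional obstacle problems. For $L\ge2$ this system has no comparison principle in general. We prove a maximum principle for it by adapting the convex Lyapunov functions known from the polyhedral Skorokhod problem [10, 13]. Control switchings cause jumps in the coefficients, which we remove by folding the time axis. For $L=1$ we use bounded variation of derivatives instead, an idea related to [3, 19]. The integrated multiplier is classical [12] and is also used in [14]. Proposition 2.3 and Lemma 4.2 are counterparts of results of Hager [12] and of Dontchev and Hager [7], and we prove them in the form needed here.

Section 2 treats the optimality system and the regularity of the solution. Section 3 describes the discretization and the postprocessing. Stability estimates, including the maximum principle, follow in section 4, and error estimates for auxiliary problems in section 5. We prove (1.2) in section 6 and discuss its sharpness in section 7.

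## 2. Continuous problem

Let $\Omega$ be a convex polygon or polyhedron, $I=(0,T)$, $H=L^2(\Omega)$, $V=H_0^1(\Omega)$, and $Q=L^2(I,\mathbb R^D)$. We write $(\cdot,\cdot)$, $\|\cdot\|$ for $H$ and $(\cdot,\cdot)_I$, $\|\cdot\|_I$ for $L^2(I,H)$. For functions of time with values in a Euclidean space, $\langle\cdot,\cdot\rangle_I$ and $|\cdot|_I$ refer to $L^2$, while $|\cdot|_1$ and $|\cdot|_\infty$ are the norms of $L^1$ and $L^\infty$. We also use the negative norm

$$|v|_*:=\max_{t\in\bar I}\Big|\int_0^tv(\tau)\,d\tau\Big|.$$

Inequalities between vectors hold componentwise. Constants $C,c>0$ may depend on the data, on the exact solution, and on the mesh regularity, but not on $k$ or $h$.

Let $U\subset\mathbb R^D$ be the box in (1.1c), $P_U$ the projection onto $U$, and $Q_{\rm ad}$ the set of all $q\in Q$ with values in $U$. We put

$$Gq:=\sum_{i=1}^Dq_ig_i,\qquad Fv:=\big((v,\omega_j)\big)_{j=1}^L,\qquad F_1v:=\big((v,-\Delta\omega_j)\big)_{j=1}^L,\qquad B:=FG\in\mathbb R^{L\times D}.$$

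**Assumption 1.** *We have $f,\hat u\in H^1(I,H)$ and $Ff\in H^2(I,\mathbb R^L)$. The functions $f(0)$, $\hat u(T)$, $u_0$, $\Delta u_0$, $g_i$, $\omega_j$, $\Delta\omega_j$ belong to $V$. Problem (1.1) has a feasible point, and $s_0:=b-Fu_0>0$.*

The conditions that do not involve the state constraints are those of [17]. We recall from [17, Proposition 2.1] that the solution of the heat equation with right-hand side $g\in L^2(I,H)$ and initial value $v_0\in V$ lies in $H^1(I,H)\cap C(\bar I,V)$. If $g\in H^1(I,H)$ and $g(0),\Delta v_0\in V$, it lies in

$$\mathcal X:=H^1(I,H^2(\Omega)\cap V)\cap H^2(I,H).$$

Testing (1.1b) with $\omega_j$ shows that the state $u(q)$ satisfies

$$\partial_tFu(q)=Bq+Ff-F_1u(q). \tag{2.1}$$

By strong convexity, (1.1) has a unique solution $(\bar q,\bar u)$. We denote its slack by $\bar s:=b-F\bar u$.

**Assumption 2.** *There is $\varepsilon>0$ such that, for almost all $t\in I$, the submatrix of $B$ with the row and column indices*

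$$\mathcal A(t):=\{j:\bar s_j(t)\le\varepsilon\},\qquad \mathcal I(t):=\{i:q_i^a+\varepsilon\le\bar q_i(t)\le q_i^b-\varepsilon\}$$

*has linearly independent rows.*

This holds, for instance, if there are no control bounds and $B$ has rank $L$. After decreasing $\varepsilon$, we may assume that $\bar s_j(0)>\varepsilon$ for all $j$. We fix $\delta>0$ such that every $\bar s_j$ varies by at most $\varepsilon/4$ on intervals of length $\delta$. As $B$ has finitely many submatrices,

$$|\xi|\le C\Big(\sum_{i\in\mathcal I(t)}|(B^T\xi)_i|+\sum_{j\notin\mathcal A(t)}|\xi_j|\Big)\quad\text{for all }\xi\in\mathbb R^L\text{ and a.a. }t. \tag{2.2}$$

We also note that $P_U(\zeta)-P_U(\hat\zeta)=\chi(\zeta-\hat\zeta)$ with a diagonal matrix $\chi$ whose entries lie in $[0,1]$ and satisfy

$$\chi_{ii}\ge\frac{c}{1+|\zeta-\hat\zeta|}\qquad\text{if }\ q_i^a+\frac\varepsilon2\le\zeta_i\le q_i^b-\frac\varepsilon2. \tag{2.3}$$

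Assumptions 1 and 2 are in force throughout the paper.

**Lemma 2.1.** *There are $q^\circ\in Q_{\rm ad}\cap H^1(I,\mathbb R^D)$ and $\beta>0$ such that all components of $b-Fu(q^\circ)$ and of $\bar s-\int_0^tB(q^\circ-\bar q)\,d\tau$ are at least $\beta$ on $\bar I$.*

*Proof.* By Assumption 2 there is a bounded measurable $a$ with $a_i(t)=0$ for $i\notin\mathcal I(t)$ and $(Ba(t))_j=-1$ for $j\in\mathcal A(t)$. Put $v(t):=\exp(\lambda t)a(t)$ with $\lambda>0$. If $\bar s_j(t)\le\varepsilon/2$, then $t>\delta$ and $j\in\mathcal A(\tau)$ for $\tau\in[t-\delta,t]$. Hence

$$\int_0^t(Bv)_j\,d\tau\le\lambda^{-1}\exp(\lambda t)\big(-1+C\exp(-\lambda\delta)\big).$$

The function $y:=u(\bar q+v)-\bar u$ satisfies $\|y(t)\|\le C\lambda^{-1}\exp(\lambda t)$. By (2.1), $Fy(t)$ differs from $\int_0^tBv\,d\tau$ by at most $C\lambda^{-2}\exp(\lambda t)$. For large $\lambda$, the $j$th components of both functions are therefore negative on the compact set $\{\bar s_j\le\varepsilon/2\}$. For small $\theta>0$, the control $\bar q+\theta v$ lies in $Q_{\rm ad}$ and makes both expressions in the lemma positive. It remains to approximate it in $Q$ by a smooth element of $Q_{\rm ad}$. ∎

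We call $(s,\nu)$ a *complementary pair* if $0\le s\in H^1(I,\mathbb R^L)$ and $\nu(t)=\mu([t,T])$, where $\mu$ is a vector of finite nonnegative measures on $(0,T]$ with $\int s\cdot d\mu=0$. We set $\nu(t)=0$ for $t>T$. By Fubini's theorem,

$$\int v\cdot d\mu=v(0)\cdot\nu(0)+\langle v',\nu\rangle_I\quad\text{for }v\in H^1(I,\mathbb R^L). \tag{2.4}$$

Any two complementary pairs satisfy $\int(s^2-s^1)\cdot d(\mu^2-\mu^1)\le0$, that is,

$$(s^2-s^1)(0)\cdot(\nu^2-\nu^1)(0)+\langle(s^2-s^1)',\nu^2-\nu^1\rangle_I\le0. \tag{2.5}$$

**Proposition 2.2.** *There is $\bar\nu$ such that $(\bar s,\bar\nu)$ is a complementary pair and*

$$\bar q=P_U(\bar\zeta),\qquad\bar\zeta=\bar w-B^T\bar\nu,\qquad\bar s'=\bar\psi-B\bar q. \tag{2.6}$$

*Here $\bar\psi:=F_1\bar u-Ff$ and $\bar w:=-G^*\bar p$, where $\bar p$ has zero boundary values and solves*

$$-\partial_t\bar p-\Delta\bar p=\bar r:=\alpha^{-1}(\bar u-\hat u)-F_1^*\bar\nu,\qquad\bar p(T)=0. \tag{2.7}$$

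*Proof.* Lemma 2.1 provides a Slater point. Hence the minimization of $\alpha^{-1}J$ admits a multiplier $\bar\mu\ge0$ for (1.1d), which has no mass at $0$ since $s_0>0$. For $q\in Q_{\rm ad}$ and $y=u(q)-\bar u$, we have

$$\langle\bar q,q-\bar q\rangle_I+\alpha^{-1}(\bar u-\hat u,y)_I+\int Fy\cdot d\bar\mu\ge0.$$

By (2.4) and (2.1), the last term equals $\langle B(q-\bar q)-F_1y,\bar\nu\rangle_I$. Since $(\bar r,y)_I=\langle G^*\bar p,q-\bar q\rangle_I$, the inequality becomes $\langle\bar q-\bar\zeta,q-\bar q\rangle_I\ge0$. The formula for $\bar s'$ is (2.1). ∎

System (2.6) says that $\bar q$ is the orthogonal projection in $Q$ of $\bar w$ onto $Q_{\rm ad}(\bar\psi)$, where

$$Q_{\rm ad}(\psi):=\Big\{q\in Q_{\rm ad}:\int_0^t(Bq-\psi)\,d\tau\le s_0\ \text{ for all }t\in\bar I\Big\}. \tag{2.8}$$

The data $\bar w$ and $\bar\psi$ of this projection have no kinks, as we show next.

**Proposition 2.3.** *The functions $\bar\nu$, $\bar\zeta$, $\bar q$, and $\bar s'$ are Lipschitz continuous on $\bar I$. Moreover, $\bar u,\bar p\in\mathcal X$, and $\bar w,\bar\psi$ are of class $H^2$.*

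*Proof.* We have $\bar r\in L^\infty(I,H)$ and $\bar u,\bar p\in C(\bar I,V)$. Testing (2.7) with $g_i$ shows that $\bar w$ is Lipschitz continuous, so $\bar\zeta$ and $\bar q$ are bounded. Testing (1.1b) with $\Delta\omega_j$ then shows that $\bar\psi$ is Lipschitz continuous.

Let $|\bar\mu|:=\sum_j\bar\mu_j$. By complementarity and the Besicovitch differentiation theorem [1, Theorem 2.22], for $|\bar\mu|$-almost every $t\in I$ there is a vector $\xi\ge0$ with $\sum_j\xi_j=1$, $\xi\cdot\bar s(t)=0$, and

$$\bar\mu([t-\rho,t+\rho])=(\xi+o(1))\,a(\rho)\quad\text{as }\rho\to0,\qquad a(\rho):=|\bar\mu|([t-\rho,t+\rho]).$$

Fix such a $t$. For almost all small $\rho$, (2.6) gives

$$\bar s'(t+\rho)-\bar s'(t-\rho)=\mathcal O(\rho)-B\chi_\rho B^T\bar\mu([t-\rho,t+\rho]),$$

where $(\chi_\rho)_{ii}\ge c$ for $i\in\mathcal I(t+\rho)$ by (2.3). As $\xi_j=0$ for $j\notin\mathcal A(t+\rho)$, (2.2) yields $\xi\cdot B\chi_\rho B^T\xi\ge c$. Thus, for small $\tau$,

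$$0\le\xi\cdot\big(\bar s(t+\tau)-2\bar s(t)+\bar s(t-\tau)\big)\le C\tau^2-\frac c2\int_0^\tau a(\rho)\,d\rho.$$

Since $a$ is nondecreasing, $\limsup_{\rho\to0}a(\rho)/\rho\le C$, with $C$ independent of $t$. By the same differentiation theorem, the restriction of $|\bar\mu|$ to $I$ has a bounded density. Hence $\bar\nu$ is Lipschitz continuous on $\bar I$, and so are $\bar\zeta$, $\bar q$, and $\bar s'$.

Now $f+G\bar q$ and $\bar r$ lie in $H^1(I,H)$, with values in $V$ at $t=0$ and $t=T$, respectively. This gives the remaining assertions. ∎

The following assumption is used only if $L\ge2$. It is void if all control bounds are infinite.

**Assumption 3.** *For all $i$ and all $\theta>0$, the set $\{t\in I:\operatorname{dist}(\bar\zeta_i(t),\{q_i^a,q_i^b\})\le\theta\}$ has measure at most $C\theta$.*

As $\bar\zeta$ is Lipschitz continuous, Assumption 3 implies that there are only finitely many *switching times*, that is, times at which some $\bar\zeta_i$ equals one of its bounds.

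## 3. Discretization

### 3.1. Discretization in time and space

Let $0=t_0<\dots<t_M=T$, $I_m=(t_{m-1},t_m]$, $k_m=|I_m|$, and $k=\max k_m$. As in [17], we require $k\le\gamma\min k_m$ with a fixed $\gamma$. Unless stated otherwise, "piecewise" refers to this partition. We denote by $P_k$ the $L^2$ projection onto piecewise constant functions and by $i_k$ the piecewise linear nodal interpolation.

For piecewise constant $v_k$, let $\pi_kv_k$ interpolate $v_k$ linearly between the midpoints of consecutive intervals, with linear extrapolation to $0$ and $T$. This operator is uniformly bounded in $|\cdot|_I$ and in $|\cdot|_\infty$, and

$$|v-\pi_kP_kv|_I\le Ck^2|v''|_I. \tag{3.1}$$

The $L^2$ statements follow from [17, Lemma 5.6] and the error estimate for the midpoint rule. The bound in $|\cdot|_\infty$ is immediate from the definition.

Let $V_h\subset V$ be the space of linear finite elements on a quasi-uniform mesh of size $h$. Its $L^2$ projection $P_h$ and its Ritz projection $R_h$ satisfy

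$$\|\nabla P_hv\|\le C\|\nabla v\|,\qquad\|v-R_hv\|+h\|\nabla(v-R_hv)\|\le Ch^2\|\Delta v\|. \tag{3.2}$$

For $g\in L^2(I,H)$ and a given initial value in $V_h$, the scheme determines a continuous, piecewise linear $v:\bar I\to V_h$ by

$$(\partial_tv,\varphi)_I+(\nabla v,\nabla\varphi)_I=(g,\varphi)_I\quad\text{for all piecewise constant }\varphi:I\to V_h. \tag{3.3}$$

We write $v=S_{kh}g$ if $v(0)=0$, and $v=u_{kh}(q)$ if $g=f+Gq$ and $v(0)=P_hu_0$. The adjoint of $S_{kh}$ in $L^2(I,H)$ is denoted by $S_{kh}^*$.

Testing (3.3) with $R_h\omega_j$ on one interval gives the discrete form of (2.1):

$$\partial_tFv=P_k(Fg-F_1v)+F_h(\partial_tv-P_kg),\qquad F_hy:=\big((y,\omega_j-R_h\omega_j)\big)_{j=1}^L. \tag{3.4}$$

By (3.2), $|F_hy|\le Ch^2\|y\|$.

### 3.2. Discrete optimal control problem

The discrete problem reads:

$$\text{Minimize }J(q,u_{kh}(q))\text{ over }q\in Q_{\rm ad}\text{ subject to }Fu_{kh}(q)(t_m)\le b,\quad m=1,\dots,M. \tag{3.5}$$

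It is feasible for small $k$ and $h$; see Lemma 6.2. Since $u_{kh}(q)=u_{kh}(P_kq)$, its solution $\bar q_{kh}$ is piecewise constant. Thus (3.5) is a finite-dimensional quadratic program. We put $\bar u_{kh}:=u_{kh}(\bar q_{kh})$ and $\bar s_{kh}:=b-F\bar u_{kh}$.

A complementary pair is called *discrete* if $s$ is piecewise linear and $\mu$ is carried by the nodes, so that $\nu$ is piecewise constant. For small $h$ we have $\bar s_{kh}(0)>0$. The optimality conditions of (3.5) then provide a discrete complementary pair $(\bar s_{kh},\bar\nu_{kh})$, with measure $\bar\mu_{kh}$, such that

$$\bar q_{kh}=P_U(\bar\zeta_{kh}),\qquad\bar\zeta_{kh}:=-\alpha^{-1}G^*\bar z_{kh}. \tag{3.6}$$

Here $\bar z_{kh}$ is the usual piecewise constant discrete adjoint state, characterized by

$$(\bar z_{kh},g)_I=(\bar u_{kh}-\hat u,S_{kh}g)_I+\alpha\int FS_{kh}g\cdot d\bar\mu_{kh}\quad\text{for all }g\in L^2(I,H). \tag{3.7}$$

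### 3.3. Postprocessing

Guided by (2.6), we form the piecewise constant functions

$$\bar w_{kh}:=\bar\zeta_{kh}+B^T\bar\nu_{kh},\qquad\bar\psi_{kh}:=\bar s_{kh}'+B\bar q_{kh}$$

and define

$$\tilde q_{kh}:=\text{the orthogonal projection in }Q\text{ of }\pi_k\bar w_{kh}\text{ onto }Q_{\rm ad}(\pi_k\bar\psi_{kh}). \tag{3.8}$$

This uses only $B$, $s_0$, the control bounds, and the primal-dual solution of (3.5). Without state constraints it reduces to the postprocessing of [17]. A finite-dimensional version is given in Remark 6.5.

## 4. Stability estimates

We begin with the discrete heat equation.

**Lemma 4.1.**

(i) *Every solution of (3.3) satisfies $\|\partial_tv\|_I\le\|g\|_I+\|\nabla v(0)\|$.*

(ii) *For $t\in I_m$, we have $\|S_{kh}g(t)\|\le\int_0^{t_m}\|g\|\,d\tau$ and $\|S_{kh}^*g(t)\|\le\int_{t_{m-1}}^T\|g\|\,d\tau$.*

(iii) *For $q\in Q$ and $d\in L^2(I,\mathbb R^L)$, we have $\|S_{kh}Gq\|_I\le C|q|_*$ and $\|S_{kh}^*F_1^*d\|_I\le C|d|_*$.*

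*Proof.* (i) Take $\varphi=\partial_tv$.

(ii) Testing with $P_kv$ on $I_m$ gives $\|v(t_m)\|\le\|v(t_{m-1})\|+\int_{I_m}\|g\|\,d\tau$. This proves the first bound, and the second is its dual.

(iii) The function $y(t):=P_hG\int_0^tP_kq\,d\tau$ satisfies $\|\nabla y\|_I\le C|q|_*$ by (3.2). The difference $v:=S_{kh}Gq-y$ vanishes at $0$ and solves (3.3) with the right-hand side $-(\nabla y,\nabla\varphi)_I$. Testing with $P_kv$ on $(0,t_m]$ yields $\|v(t_m)\|\le\|\nabla y\|_I$, which implies the first bound. The second follows from (i) and

$$(F_1^*d,S_{kh}g)_I=\Big\langle\int_t^Td(\tau)\,d\tau,\ F_1\partial_tS_{kh}g\Big\rangle_I.\qquad∎$$

The next lemma covers the optimality systems of both (3.5) and (3.8).

**Lemma 4.2.** *For every $R>0$ there are $\eta_0,C>0$ with the following property. Let $\Lambda$ be a positive semidefinite operator on $Q$ with norm at most $R$. Let $Y=B+K+E$ with bounded operators $K,E:Q\to L^2(I,\mathbb R^L)$ such that*

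$$|K^*v(t)|\le R\int_{(t-k)^+}^T|v|\,d\tau\quad\text{for all }v\text{ and a.a. }t.$$

*For $l=1,2$, let $(s^l,\nu^l)$ be complementary pairs and $q^l=P_U(\zeta^l)$, where $|\zeta^l|_\infty,|\nu^l|_\infty\le R$. Suppose that $e:=q^2-q^1$ and $d:=\nu^2-\nu^1$ satisfy*

$$\zeta^2-\zeta^1=-\Lambda e-Y^*d+r_1,\qquad(s^2-s^1)'=-Ye+r_2, \tag{4.1}$$

*and put $\eta:=|r_1|_I+|r_2|_I+|(s^2-s^1)(0)|$. If*

$$|q^1-\bar q|_\infty+|s^1-\bar s|_\infty+\|E\|+k+\eta\le\eta_0,$$

*then $|e|_I+|d|_I\le C\eta$.*

*Proof.* Since $P_U$ is a projection onto a convex set, $|e|_I^2\le\langle\zeta^2-\zeta^1,e\rangle_I$. Inserting (4.1) and using (2.5), we get

$$|e|_I^2\le\langle d,(s^2-s^1)'-r_2\rangle_I+\langle r_1,e\rangle_I\le\eta\big(|e|_I+|d|_I+|d(0)|\big). \tag{4.2}$$

As $|d|\le2R$, this gives $|e|_I\le C\eta^{1/2}$, and hence $|s^2-s^1|_\infty\le C\eta^{1/2}$. For small $\eta_0$, both $s^l$ are thus within $\varepsilon/4$ of $\bar s$.

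If $j\notin\mathcal A(t)$, both $s_j^l$ are positive on $[t,t+\delta]\cap\bar I$. Then $d_j$, which is zero beyond $T$, is constant on $[t,t+\delta]$, and therefore $|d_j(t)|\le\delta^{-1}\int_t^T|d|\,d\tau$. In particular, $|d(0)|\le C|d|_I$.

If $i\in\mathcal I(t)$, then $\zeta_i^1(t)=q_i^1(t)$ has distance at least $\varepsilon/2$ from the bounds, and (2.3) gives $|(\zeta^2-\zeta^1)_i(t)|\le C|e(t)|$. Solving the first equation in (4.1) for $B^Td$ and applying (2.2), we obtain

$$|d(t)|\le Ca(t)+C\int_{(t-k)^+}^T|d|\,d\tau,\qquad a:=|e|+|\Lambda e|+|r_1|+|E^*d|.$$

In the norm $|\exp(\lambda t)\,\cdot\,|_I$, the integral operator has norm at most $\lambda^{-1}\exp(\lambda k)$ by Young's inequality. Fixing a large $\lambda$ and requiring $\eta_0\le1/\lambda$, we find

$$|d|_I\le C|a|_I\le C\big(|e|_I+\eta+\|E\|\,|d|_I\big).$$

For small $\eta_0$ the last term can be absorbed, and (4.2) yields the assertion. ∎

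We turn to the maximum principle.

**Lemma 4.3.** *Let $\mathcal N\subset\mathbb R^N$ be finite and $\theta>0$. Let $X:\mathbb R\to\mathbb R^N$ be bounded, continuous, and affine between finitely many points. Assume the following.*

(a) *At every $\sigma\in\mathbb R$, the jump of $X'$ can be written as $\sum_{a\in\mathcal N}c_aa$, where $c_a\,(a\cdot X(\sigma))\ge0$ whenever $|a\cdot X(\sigma)|>\theta$.*

(b) *The vectors $a\in\mathcal N$ for which $a\cdot X$ has a zero span $\mathbb R^N$.*

*Then $|X|\le C\theta$ on $\mathbb R$. The constant depends only on $N$, on an upper bound $\Gamma$ for the lengths of the vectors in $\mathcal N$, and on a lower bound $\kappa>0$ for the nonzero distances between such a vector and the span of a subset of $\mathcal N$.*

*Proof.* Let $\mathcal Z$ be the finite family of orthogonal complements of subsets of $\mathcal N$. It contains $\mathbb R^N$ and $\{0\}$. For $Z\in\mathcal Z$, let $\Pi_Z$ be the orthogonal projection onto $Z$. For $a\in\mathcal N$, either $\Pi_Za=0$ or $|\Pi_Za|\ge\kappa$. Define $\varrho_n\ge0$ by

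$$\varrho_N:=0,\qquad\varrho_{n-1}^2:=\varrho_n^2+\kappa^{-2}(\Gamma\varrho_n+2\theta)^2,\quad n=N,\dots,1,$$

so that $\varrho_0=C\theta$. Since $X$ is constant near $\pm\infty$, the function

$$\Psi(\sigma,Z):=|\Pi_ZX(\sigma)|^2+\varrho_{\dim Z}^2$$

attains its maximum on $\mathbb R\times\mathcal Z$. Let $(\sigma,Z)$ be any maximizer, $x:=X(\sigma)$, and $n:=\dim Z$.

Comparison with the space $\mathbb R^N$ gives $|x-\Pi_Zx|\le\varrho_n$. If $\Pi_Za\ne0$, comparison with $Z':=Z\cap a^\perp\in\mathcal Z$ gives

$$\frac{(a\cdot\Pi_Zx)^2}{|\Pi_Za|^2}=|\Pi_Zx|^2-|\Pi_{Z'}x|^2\ge\varrho_{n-1}^2-\varrho_n^2,$$

and so $|a\cdot\Pi_Zx|\ge\Gamma\varrho_n+2\theta$. Consequently,

$$\Pi_Za\ne0\quad\Longrightarrow\quad|a\cdot x|\ge2\theta\ \text{ and }\ (a\cdot x)(a\cdot\Pi_Zx)>0. \tag{4.3}$$

The derivative of $\Psi(\cdot,Z)$ jumps at $\sigma$ by $2\sum_ac_a\,(a\cdot\Pi_Zx)$, which is nonnegative by (a) and (4.3). As $\Psi(\cdot,Z)$ is convex wherever $X$ is affine, it is convex near its maximum point $\sigma$, and hence constant there. The set of maximum points of $\Psi(\cdot,Z)$ is thus open and closed, so it equals $\mathbb R$.

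By (4.3), $a\cdot X$ then has no zero if $\Pi_Za\ne0$. Now (b) forces $Z=\{0\}$. Therefore $|X|^2=\Psi(\cdot,\mathbb R^N)\le\varrho_0^2$. ∎

**Corollary 4.4.** *Let $0=\tau_0<\dots<\tau_{n_0}=T$ with $\ell_n:=\tau_n-\tau_{n-1}\ge\ell>0$. Let $W=W_n$ on $(\tau_{n-1},\tau_n]$ with symmetric positive definite matrices $W_n\in\mathbb R^{L\times L}$. Let $\mu$ be a finite sum of $\mathbb R^L$-valued point masses in $(0,T]$, of arbitrary signs, and put*

$$d(t):=\mu([t,T]),\qquad x(t):=\int_0^tW(\tau)d(\tau)\,d\tau.$$

*If $\theta>0$ and $\mu_j(\{t\})\,x_j(t)\le0$ whenever $|x_j(t)|>\theta$, then $|d|_*\le C\theta$. The constant depends only on $T$, $\ell$, and the matrices $W_n$.*

*Proof.* We fold the time axis. Let $T_n:[0,1]\to[\tau_{n-1},\tau_n]$ be the affine bijection that is increasing for odd $n$ and decreasing for even $n$. Then $T_n$ and $T_{n+1}$ reach $\tau_n$ at the same parameter. Define $X=(X_1,\dots,X_{n_0})$, with values in $\mathbb R^{n_0L}$, by

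$$X_n(\sigma):=(\ell_nW_n)^{-1/2}x(T_n(\sigma)),$$

and extend it by constants to $\mathbb R$. Let $a_{nj}$ have the $j$th column of $(\ell_nW_n)^{1/2}$ as its $n$th block and zeros elsewhere, and put $a_{0j}:=0$. On $[0,1]$,

$$a_{nj}\cdot X=x_j\circ T_n,\qquad X'=\sum_{n,j}(-1)^{n+1}(d_j\circ T_n)\,a_{nj}\quad\text{a.e.}$$

A point $t\in(\tau_{n-1},\tau_n)$ contributes $-\sum_j\mu_j(\{t\})a_{nj}$ to the jump of $X'$ at $T_n^{-1}(t)$. The same holds for $t=T$ with $n=n_0$. For $0\le n<n_0$, the point $\tau_n$ contributes

$$\sum_jd_j(\tau_n+)\,(a_{n+1,j}-a_{nj})-\sum_j\mu_j(\{\tau_n\})\,a_{nj}$$

to the jump at $T_{n+1}^{-1}(\tau_n)$. At this parameter, $(a_{n+1,j}-a_{nj})\cdot X=0$, since $x$ is continuous and $x(0)=0$.

Let $\mathcal N$ consist of all $a_{nj}$ and all these differences. The differences form a basis, so (a) and (b) of Lemma 4.3 hold. The set $\mathcal N$ arises from a fixed set by scaling the $n$th block with $\ell_n^{1/2}\in[\ell^{1/2},T^{1/2}]$. Hence $\Gamma$ and $\kappa$ can be chosen independently of the $\ell_n$. We obtain $|x|_\infty\le C\theta$, and the assertion follows from $d=W_n^{-1}x'$ on $(\tau_{n-1},\tau_n)$. ∎

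## 5. Analysis of the discretization error for auxiliary problems

### 5.1. Analysis of the state and adjoint equations

The next two lemmas are fully discrete variants of [17, Lemmas 6.3 and 5.3].

**Lemma 5.1.** *For fixed $q\in H^1(I,\mathbb R^D)$, the states $u=u(q)$ and $u_{kh}=u_{kh}(q)$ satisfy*

$$\|u-u_{kh}\|_I+\max_{0\le m\le M}|F(u-u_{kh})(t_m)|\le C(k^2+h^2).$$

*Proof.* Since $u\in\mathcal X$, the function $y:=i_ku-u$ satisfies $\|y\|_I\le Ck^2$ and $\|\Delta y\|_I\le Ck$. Hence $\|R_hy\|_I\le C(k^2+h^2)$.

The difference $v:=i_kR_hu-u_{kh}$ solves (3.3) with $g=R_h\partial_tu-\partial_tu-\Delta y$ and $v(0)=P_h(R_hu_0-u_0)$. Lemma 4.1(i) and (3.2) give $\|\partial_tv\|_I\le C(k+h)$. Testing with $(-\Delta_h)^{-1}P_kv$, where $\Delta_h$ is the discrete Laplacian, we get

$$\|P_kv\|_I^2\le C\|v(0)\|^2+Ch^2\|P_kv\|_I+(R_hy,P_kv)_I.$$

Thus $\|v\|_I\le\|P_kv\|_I+k\|\partial_tv\|_I\le C(k^2+h^2)$. The first bound follows from $u-u_{kh}=(u-R_hu)-R_hy+v$. For the second, integrate the difference of (2.1) and (3.4) over $(0,t_m)$, and note that $\|\partial_tu_{kh}\|_I\le C$ by Lemma 4.1(i). ∎

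**Lemma 5.2.** *It holds that $\|S_{kh}^*\bar r-P_k\bar p\|_I\le C(k^2+h^2)$.*

*Proof.* Let $g\in L^2(I,H)$ and $v=S_{kh}g$. We test (2.7) with $v$ and (3.3) with $P_kR_h\bar p$, and subtract:

$$(S_{kh}^*\bar r-P_kR_h\bar p,g)_I=(\bar p-R_h\bar p,\partial_tv)_I-\big(\Delta(\bar p-P_k\bar p),v-P_kv\big)_I.$$

As $\bar p\in\mathcal X$, the right-hand side is at most $C(h^2+k^2)\|\partial_tv\|_I$. Lemma 4.1(i) and (3.2) conclude the proof. ∎

### 5.2. Analysis of the projection problem

We now discretize (2.6) while keeping the exact data $\bar w$ and $\bar\psi$. The result will play the role of a Ritz projection of $(\bar q,\bar\nu)$.

Fix points $0=\tau_0<\dots<\tau_{n_0}=T$ with $\tau_n-\tau_{n-1}\le\delta$. If $L\ge2$, we suppose Assumption 3 and include all switching times among them. Let $\tau_n^k$ be a node closest to $\tau_n$, and let $J_n:=(\tau_{n-1}^k,\tau_n^k]$. For small $k$, we have $|J_n|\ge\ell$ with a fixed $\ell>0$.

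Let $\Theta_n$ be the diagonal matrix whose $j$th entry is $1$ if $\bar s_j(\tau_n)>\varepsilon/2$ and $0$ otherwise, and put $\Theta:=\Theta_n$ on $J_n$. For small $k$ and $t\in\bar J_n$,

$$(\Theta_n)_{jj}=1\ \Rightarrow\ \bar s_j(t)\ge\varepsilon/8,\qquad(\Theta_n)_{jj}=0\ \Rightarrow\ j\in\mathcal A(t). \tag{5.1}$$

For $d\in\mathbb R^L$, we define the piecewise constant function

$$\Phi(d):=B\big(P_k\bar q-P_U(P_k\bar\zeta-B^Td)\big)+\Theta d.$$

The artificial term $\Theta d$ acts only on inactive constraints and makes $\Phi$ strictly monotone. Indeed, (2.2), (2.3), and (5.1) show that, for small $k$ and small $|d|$,

$$\big(\Phi(d+\xi)-\Phi(d)\big)\cdot\xi\ge c\,\frac{|\xi|^2}{1+|\xi|}\quad\text{on }I\text{ for all }\xi\in\mathbb R^L. \tag{5.2}$$

Let $(s_k,\nu_k)$ be a discrete complementary pair such that

$$s_k(t)=i_k\bar s(t)+\int_0^t\Phi(d_k)\,d\tau,\qquad d_k:=\nu_k-P_k\bar\nu. \tag{5.3}$$

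Such a pair exists. To see this, minimize $\frac12|q-P_k\bar w|_I^2+\frac12|v-\Theta P_k\bar\nu|_I^2$ over piecewise constant $q\in Q_{\rm ad}$ and $v$, subject to

$$\bar s(t_m)+\int_0^{t_m}\big(B(P_k\bar q-q)-\Theta v\big)\,d\tau\ge0,\qquad m=1,\dots,M.$$

This quadratic program has the feasible point $(P_k\bar q,0)$, and its optimality conditions are (5.3). We put

$$\zeta_k:=P_k\bar w-B^T\nu_k=P_k\bar\zeta-B^Td_k,\qquad q_k:=P_U(\zeta_k).$$

The function $P_k\bar\nu$ is generated by a nonnegative measure $\hat\mu$ on the nodes. Its mass at $t_m$ is the integral of the hat function of $t_m$ with respect to $\bar\mu$. Suppose that $\hat\mu_j(\{t_m\})>0$ and $\bar s_j(t_m)>0$. Then $\bar s_j$ vanishes at an interior point of an interval $I_{m'}$ adjacent to $t_m$. The derivative $\bar s_j'$ vanishes there too, so

$$\bar s_j(t_m)\le k^2\|\bar s_j''\|_{L^\infty(I_{m'})}. \tag{5.4}$$

**Lemma 5.3.** *If $L\ge2$ and Assumption 3 holds, then $|d_k|_*+|q_k-P_k\bar q|_*\le Ck^2$ for small $k$.*

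*Proof.* Let $\chi_n$ be the diagonal matrix whose $i$th entry is $1$ if $q_i^a<\bar\zeta_i<q_i^b$ on $(\tau_{n-1},\tau_n)$ and $0$ otherwise. By (2.2) and (5.1), the matrix $W_n:=B\chi_nB^T+\Theta_n$ is positive definite. We put $\chi:=\chi_n$ and $W:=W_n$ on $J_n$.

(i) *A linear estimate.* Let $(s,P_k\bar\nu+d)$ be a discrete complementary pair with $s=i_k\bar s+\int_0^t(Wd+r)\,d\tau$. We claim that

$$|d|_*\le C(k^2+|r|_1). \tag{5.5}$$

Write $d(t)=\mu([t,T])$ and $x:=\int_0^tWd\,d\tau=s-i_k\bar s-\int_0^tr\,d\tau$. If $\mu_j(\{t_m\})>0$, then $s_j(t_m)=0$, and so $x_j(t_m)\le|r|_1$. If $\mu_j(\{t_m\})<0$, then $\hat\mu_j(\{t_m\})>0$, and (5.4) gives $x_j(t_m)\ge-Ck^2-|r|_1$. Corollary 4.4, with the points $\tau_n^k$ and $\theta=Ck^2+|r|_1$, proves (5.5).

(ii) *Linearization.* For piecewise constant $d$, define $\rho(d)$ by

$$P_k\bar q-P_U(P_k\bar\zeta-B^Td)=\chi B^Td+\rho(d), \tag{5.6}$$

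so that $\Phi(d)=Wd+B\rho(d)$. Let $|d|_\infty\le Ck$. Then $|\rho(d)|_\infty\le Ck$ by Proposition 2.3.

Moreover, $\rho(d)$ vanishes on every $I_m\subset J_n\cap(\tau_{n-1},\tau_n)$ on which all $\bar\zeta_i$ keep a distance greater than $|B^Td|_\infty$ from their bounds. By Assumption 3 and the Lipschitz continuity of $\bar\zeta$, the other intervals have total length at most $Ck$. Hence

$$|d|_\infty\le Ck\quad\Longrightarrow\quad|\rho(d)|_\infty\le Ck,\qquad|\rho(d)|_1\le Ck^2. \tag{5.7}$$

(iii) *A first order bound.* Let $d^\circ$ solve (5.3) with $Wd$ in place of $\Phi(d)$. It is obtained by minimizing $\frac12|W^{-1/2}(v-WP_k\bar\nu)|_I^2$ over piecewise constant $v$ with $\int_0^{t_m}v\,d\tau\le\bar s(t_m)$ for all $m$. By (5.5), $|d^\circ|_*\le Ck^2$, and quasi-uniformity gives $|d^\circ|_\infty\le Ck$.

Put $\xi:=d_k-d^\circ$ and $a:=|B\rho(d^\circ)|$. By (2.5), $\langle\Phi(d_k)-Wd^\circ,\xi\rangle_I\le0$. Together with (5.2) and $a\le Ck$, this yields for small $k$

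$$c\int_I\frac{|\xi|^2}{1+|\xi|}\,dt\le\int_Ia|\xi|\,dt\le\frac c2\int_I\frac{|\xi|^2}{1+|\xi|}\,dt+C\int_Ia^2\,dt.$$

The last integral is at most $Ck^3$ by (5.7). Since $\xi$ is piecewise constant, it follows that $|\xi|_\infty\le Ck$. Hence $|d_k|_\infty\le Ck$.

(iv) *Conclusion.* Now (5.7) applies to $d_k$, and (5.5) with $r=B\rho(d_k)$ gives $|d_k|_*\le Ck^2$. The bound for $q_k$ follows from (5.6), because $\chi$ is constant on each of the $n_0$ intervals $J_n$. ∎

For $L=1$, additional regularity takes the place of Assumption 3. Let $BH$ denote the class of real Lipschitz functions on a compact interval whose derivative has bounded variation. The lattice property in the next lemma is known from [19].

**Lemma 5.4.** *Let $v\in BH$.*

(i) *If $\tilde v$ is continuous, equals $v$ on a closed set $Z$, and is constant on each component of the complement of $Z$, then $\tilde v\in BH$. In particular, $BH$ is closed under maxima and minima.*

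(ii) *Let the interval be $\bar I$. Then the sum of $\|v'\|_{L^\infty(I_m)}$ over all $m$ for which $v$ has a zero in $\bar I_m$ is bounded independently of the time grid.*

*Proof.* (i) We may assume $Z\neq\emptyset$ and restrict attention to $[\min Z,\max Z]$. Replacing $v$ by $\tilde v$ on one component of the complement replaces $v'$ there by its mean. This does not increase the variation of $v'$. Treating the components one after another gives a sequence that converges uniformly to $\tilde v$, and the variation of the derivative is lower semicontinuous. For $\tilde v=\max(v,0)$, take $Z=\{v\ge0\}$.

(ii) Let $m_1<m_2<\dots$ be the indices in question. The convex hull of $\bar I_{m_l}\cup\bar I_{m_{l+2}}$ contains two distinct zeros of $v$, between which $v'$ has mean zero. Hence $\|v'\|_{L^\infty(I_{m_l})}$ is bounded by the variation of $v'$ on the interior of this hull. Each point lies in at most three of these interiors. The last two terms of the sum are each at most $|v'|_\infty$. ∎

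**Lemma 5.5.** *If $L=1$, then $\bar\nu$, $\bar\zeta_i$, $\bar q_i$, and $\bar s'$ belong to $BH$ on $\bar I$.*

*Proof.* By (2.6) and Lemma 5.4(i), it suffices to treat $\bar\nu$, and to do so near an arbitrary $t_*\in\bar I$. If $\bar s(t_*)>0$, then $\bar\nu$ is constant near $t_*$.

Otherwise, Assumption 2 and the continuity of $\bar q$ provide an index $i_0$ with $B_{i_0}\ne0$ and $\bar q_{i_0}=\bar\zeta_{i_0}$ on a closed interval that is a neighborhood of $t_*$ in $\bar I$. On this interval, consider the equation

$$\bar\psi(t)-B_{i_0}\big(\bar w_{i_0}(t)-B_{i_0}y\big)-\sum_{i\ne i_0}B_i\,P_U\big(\bar w(t)-B^Ty\big)_i=0$$

for $y\in\mathbb R$. Addition distributes over maxima and minima. The left-hand side is therefore built by finitely many maxima and minima from functions $\lambda y-v(t)$ with constants $\lambda\ge B_{i_0}^2$ and $v\in H^2$. Its unique root $y(t)$ is built by minima and maxima from the functions $v/\lambda$. Hence $y\in BH$.

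Let $Z$ be the closure of the set of those zeros of $\bar s$ in the interval that lie in $I$. On $Z$ we have $\bar s'=0$, and so $\bar\nu=y$ by (2.6). On each component of the complement, $\bar\nu$ is constant. Thus Lemma 5.4(i) applies. ∎

**Lemma 5.6.** *If $L=1$, then $|d_k|_1+|q_k-P_k\bar q|_1\le Ck^2$ for small $k$.*

*Proof.* On $I_m$, the $i$th component of $P_k\bar q-P_U(P_k\bar\zeta)$ is bounded by $k\|\bar\zeta_i'\|_{L^\infty(I_m)}$. It vanishes unless $\bar\zeta_i$ meets a bound in $\bar I_m$. Lemmas 5.4(ii) and 5.5 give

$$|P_k\bar q-P_U(P_k\bar\zeta)|_1+|\Phi(0)|_1\le Ck^2. \tag{5.8}$$

Let $y$ be the continuous piecewise linear function that equals $\bar s$ at the nodes charged by $\hat\mu$ and vanishes at all other nodes. By (5.4) and Lemma 5.4(ii), applied to $v=\bar s'$, we have

$$|y'|_1\le2\sum_my(t_m)\le Ck^2.$$

The function $x:=s_k-(i_k\bar s-y)$ satisfies $x(0)=0$ and $x'=\Phi(d_k)+y'$.

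Let $(t_l,t_m]$ be a maximal interval on which $d_k>0$, and recall that $d_k=0$ beyond $T$. At $t_m$, the function $d_k$ jumps downwards. So does $\nu_k$, whence $s_k(t_m)=0$ and $x(t_m)\le0$. If $l>0$, then $d_k$ jumps upwards at $t_l$. Thus $\hat\mu$ charges $t_l$, and $x(t_l)=s_k(t_l)\ge0$. In all cases $x(t_m)-x(t_l)\le0$, which implies

$$\int_{t_l}^{t_m}\big(\Phi(d_k)-\Phi(0)\big)\,dt\le\int_{t_l}^{t_m}\big(|\Phi(0)|+|y'|\big)\,dt.$$

The maximal intervals with $d_k<0$ are treated in the same way with reversed signs. Summation and (5.2) give

$$\int_I\frac{|d_k|}{1+|d_k|}\,dt\le Ck^2.$$

As $d_k$ is piecewise constant, this implies first $|d_k|_\infty\le Ck$ and then $|d_k|_1\le Ck^2$. The bound for $q_k$ follows from (5.8). ∎

**Proposition 5.7.** *Let $L=1$ or let Assumption 3 hold. Then, for small $k$,*

$$|q_k-\bar q|_*+|\nu_k-\bar\nu|_*+|s_k-\bar s|_\infty+|s_k'+Bq_k-P_k\bar\psi|_\infty\le Ck^2,$$

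$$|q_k-\bar q|_\infty+|\nu_k-\bar\nu|_\infty\le Ck.$$

*Proof.* For Lipschitz continuous $v$, we have $|v-P_kv|_*\le k|v-P_kv|_\infty\le Ck^2$. For piecewise constant $v$, we have $|v|_\infty\le Ck^{-1}|v|_*$. Hence Lemmas 5.3 and 5.6 give all the bounds for $q_k$ and $\nu_k$. They also give $|\Phi(d_k)|_*\le Ck^2$, and thus $|s_k-\bar s|_\infty\le Ck^2$.

By (5.3) and (2.6), $s_k'+Bq_k-P_k\bar\psi=\Theta d_k$. If $(\Theta_n)_{jj}=1$, then $\bar s_j$ and $s_{k,j}$ are positive on $\bar J_n$ by (5.1). Thus $d_{k,j}$ is constant on $J_n$, and its modulus there is at most $2\ell^{-1}|d_k|_*\le Ck^2$. ∎

## 6. Error analysis for the optimal control problem

We can now state the main result.

**Theorem 6.1.** *Let Assumptions 1 and 2 hold, and let the meshes be quasi-uniform as in section 3. If $L\ge2$ and some control bound is finite, let Assumption 3 hold as well. Then there are $k_0,h_0,C>0$ such that, for all $k\le k_0$ and $h\le h_0$, problem (3.5) has a unique solution, $\tilde q_{kh}$ is well defined for every choice of the discrete multiplier, and*

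$$|\bar q-\tilde q_{kh}|_I+\|\bar u-\bar u_{kh}\|_I+|F(\bar u-\bar u_{kh})|_\infty\le C(k^2+h^2).$$

*Without postprocessing, $|\bar q-\bar q_{kh}|_I\le C(k+h^2)$.*

*Proof.* Combine Lemma 6.2 with Theorems 6.3 and 6.4 below. ∎

No coupling of $k$ and $h$ is required. In the rest of this section, the hypotheses of Theorem 6.1 hold and $k,h$ are small.

### 6.1. Estimates for the discrete solution

**Lemma 6.2.** *Problem (3.5) has a unique solution, and $|\bar\nu_{kh}|_\infty+|\bar\zeta_{kh}|_\infty\le C$.*

*Proof.* By Lemmas 2.1 and 5.1, all components of $b-Fu_{kh}(q^\circ)$ are at least $\beta/2$. Thus (3.5) is feasible and, by strong convexity, uniquely solvable. As $\bar q_{kh}$ minimizes the Lagrangian over $Q_{\rm ad}$,

$$J(\bar q_{kh},\bar u_{kh})+\frac{\alpha\beta}2\sum_j\bar\mu_{kh,j}((0,T])\le J(q^\circ,u_{kh}(q^\circ))\le C.$$

This bounds $|\bar\nu_{kh}|_\infty$ and $\|\bar u_{kh}-\hat u\|_I$. By (3.7) and Lemma 4.1(ii), $\bar z_{kh}$ is then bounded in $L^\infty(I,H)$. ∎

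**Theorem 6.3.** *It holds that*

$$\|\bar u-\bar u_{kh}\|_I+|\bar s-\bar s_{kh}|_\infty+|\bar w_{kh}-P_k\bar w|_I+|\bar\psi_{kh}-P_k\bar\psi|_I\le C(k^2+h^2)$$

*and $|\bar q-\bar q_{kh}|_I\le C(k+h^2)$.*

*Proof.* (i) We first write the discrete optimality system in the form required by Lemma 4.2. Put

$$\Lambda:=\alpha^{-1}G^*S_{kh}^*S_{kh}G,\qquad K:=-P_kF_1S_{kh}G,\qquad E:=F_h(\partial_tS_{kh}G-P_kG).$$

By Lemma 4.1, $\Lambda$ and $K$ satisfy the hypotheses of Lemma 4.2 with a fixed $R$, and $\|E\|\le Ch^2$. For piecewise constant $q$ and $\nu$, define

$$w_{kh}(q,\nu):=-G^*S_{kh}^*\big(\alpha^{-1}(u_{kh}(q)-\hat u)-F_1^*\nu\big)-E^*\nu,\qquad\psi_{kh}(q):=Bq-\partial_tFu_{kh}(q).$$

Identity (3.4) gives $\partial_tFS_{kh}G=P_kB+K+E$. Hence these affine maps have the linear parts

$$(e,d)\mapsto-\Lambda e-(K+E)^*d\qquad\text{and}\qquad e\mapsto-(K+E)e. \tag{6.1}$$

By (3.7) and (2.4), $\bar w_{kh}=w_{kh}(\bar q_{kh},\bar\nu_{kh})$. By definition, $\bar\psi_{kh}=\psi_{kh}(\bar q_{kh})$.

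(ii) Next we insert the auxiliary solution. Lemmas 5.1 and 4.1(iii) and Proposition 5.7 give

$$\|u_{kh}(q_k)-\bar u\|_I\le\|u_{kh}(\bar q)-\bar u\|_I+C|q_k-\bar q|_*\le C(k^2+h^2). \tag{6.2}$$

Furthermore,

$$\begin{aligned}
w_{kh}(q_k,\nu_k)-P_k\bar w={}&-G^*(S_{kh}^*\bar r-P_k\bar p)-\alpha^{-1}G^*S_{kh}^*(u_{kh}(q_k)-\bar u)\\
&+G^*S_{kh}^*F_1^*(\nu_k-\bar\nu)-E^*\nu_k,\\
\psi_{kh}(q_k)-P_k\bar\psi={}&P_kF_1(u_{kh}(q_k)-\bar u)-F_h\big(\partial_tu_{kh}(q_k)-P_k(f+Gq_k)\big).
\end{aligned}$$

From (6.2), Lemmas 5.2 and 4.1, and the bound $|\nu_k-\bar\nu|_*\le Ck^2$, we conclude that

$$|w_{kh}(q_k,\nu_k)-P_k\bar w|_I+|\psi_{kh}(q_k)-P_k\bar\psi|_I\le C(k^2+h^2). \tag{6.3}$$

(iii) We apply Lemma 4.2, taking $(q_k,\zeta_k,s_k,\nu_k)$ as the first solution and $(\bar q_{kh},\bar\zeta_{kh},\bar s_{kh},\bar\nu_{kh})$ as the second. By (6.1), the equations (4.1) hold with

$$r_1=w_{kh}(q_k,\nu_k)-P_k\bar w,\qquad r_2=\psi_{kh}(q_k)-Bq_k-s_k'.$$

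Also $(\bar s_{kh}-s_k)(0)=F(u_0-P_hu_0)$. Thus $\eta\le C(k^2+h^2)$ by (6.3) and Proposition 5.7. The other hypotheses follow from Proposition 5.7 and Lemma 6.2. We obtain the supercloseness estimate

$$|\bar q_{kh}-q_k|_I+|\bar\nu_{kh}-\nu_k|_I\le C(k^2+h^2). \tag{6.4}$$

The bounds for $\bar u_{kh}$, $\bar w_{kh}$, and $\bar\psi_{kh}$ follow from (6.1)–(6.4). Those for $\bar s_{kh}$ and $\bar q_{kh}$ follow from (6.4), the second equation in (4.1), and Proposition 5.7. ∎

### 6.2. Estimates for the postprocessed control

**Theorem 6.4.** *The set $Q_{\rm ad}(\pi_k\bar\psi_{kh})$ is nonempty, and $|\bar q-\tilde q_{kh}|_I\le C(k^2+h^2)$.*

*Proof.* Put $r_1:=\pi_k\bar w_{kh}-\bar w$ and $r_2:=\pi_k\bar\psi_{kh}-\bar\psi$. Theorem 6.3, Proposition 2.3, the stability of $\pi_k$, and (3.1) give

$$|r_1|_I+|r_2|_I\le C(k^2+h^2).$$

By Lemma 2.1, all components of

$$s_0+\int_0^t(\pi_k\bar\psi_{kh}-Bq^\circ)\,d\tau=\bar s(t)-\int_0^tB(q^\circ-\bar q)\,d\tau+\int_0^tr_2\,d\tau$$

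are at least $\beta/2$. So $q^\circ$ is a Slater point for (3.8). Hence there is a complementary pair $(\tilde s,\tilde\nu)$ with

$$\tilde q_{kh}=P_U(\tilde\zeta),\qquad\tilde\zeta=\pi_k\bar w_{kh}-B^T\tilde\nu,\qquad\tilde s'=\pi_k\bar\psi_{kh}-B\tilde q_{kh},\qquad\tilde s(0)=s_0.$$

Lemma 6.2 gives $|\pi_k\bar w_{kh}|_\infty\le C$. The Lagrangian argument from its proof then gives $|\tilde\nu|_\infty\le C$, and so $|\tilde\zeta|_\infty\le C$. Subtracting (2.6) yields (4.1) with $\Lambda=0$ and $K=E=0$, the exact solution being the first one. The assertion follows from Lemma 4.2. ∎

*Remark 6.5.* The projection (3.8) may be replaced by a finite-dimensional one. Take a quasi-uniform time grid with step size $k'\le k^2$, restrict $q$ to be piecewise constant on it, and impose the constraints in (2.8) at its nodes. The proof of Theorem 6.4 applies with the Slater point $P_{k'}q^\circ$ and with the auxiliary solution $q_{k'}$ of section 5.2 as the first solution. By Proposition 5.7, the residuals are $P_{k'}r_1$ and $P_{k'}r_2+\mathcal O(k'^2)$, and $|q_{k'}-\bar q|_I\le Ck'$. The error is therefore again $\mathcal O(k^2+h^2)$. No heat equation is solved on the fine grid.

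*Remark 6.6.* The choice $L=1$, $\omega_1=0$, $b_1=1$ removes the state constraint, and Assumption 2 then holds trivially. On quasi-uniform meshes, the order $\mathcal O(k^2+h^2)$ in [17, Theorem 6.2] thus holds without the active set assumption made there.

## 7. An example with known solution

We close with an analytic example. It shows that the temporal orders in Theorem 6.1 for the control and the state cannot be improved, and that interpolation of the adjoint state does not suffice.

Let $\phi\in V$ satisfy $-\Delta\phi=\lambda\phi$ and $\|\phi\|=1$. We take $T=D=L=1$, $g_1=\omega_1=\phi$, $f=0$, $b_1=0$, and no control bounds. With $y(t):=-\max(\frac13-t,0)^2$, we set

$$u_0:=y(0)\phi,\qquad\hat u:=\big((1+\alpha\lambda^2)y+2\alpha\big)\phi.$$

Then $B=1$, and Assumptions 1 and 2 hold. The functions

$$\bar u=y\phi,\qquad\bar q=y'+\lambda y,\qquad\bar\nu=2\min\big(\tfrac23,1-t\big),\qquad\bar p=-(\bar q+\bar\nu)\phi$$

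satisfy (2.6) and (2.7), because $y''+\bar\nu'=-2$. By convexity, they form the optimal solution. We use uniform grids with $k=2^{-l}$ and let $k,h$ be small.

(i) The control $\bar q_{kh}$ is piecewise constant and $\bar q$ is not constant. Hence $|\bar q-\bar q_{kh}|_I\ge ck$.

(ii) The postprocessing of [17] gives $-\alpha^{-1}\pi_kG^*\bar z_{kh}$. The point $\frac13$ has distance at least $k/6$ from all midpoints, so this function is affine on $[\frac13-\frac k6,\frac13+\frac k6]$. On that interval, $\bar q(t)=2\max(\frac13-t,0)+\mathcal O(k^2)$. Hence

$$|\bar q+\alpha^{-1}\pi_kG^*\bar z_{kh}|_I\ge ck^{3/2}.$$

(iii) The slack $\tilde s$ converges uniformly to $\bar s$, so it is positive on $[0,\frac16]$ and $\tilde\nu$ is constant there. On this interval, $\tilde q_{kh}$ is therefore affine between consecutive midpoints, whereas $\bar q''=-2\lambda$. Likewise, $\bar u_{kh}$ is piecewise linear in time, whereas $\partial_t^2\bar u=-2\phi$. Together with Theorem 6.1, this gives

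$$ck^2\le|\bar q-\tilde q_{kh}|_I\le C(k^2+h^2),\qquad ck^2\le\|\bar u-\bar u_{kh}\|_I\le C(k^2+h^2).$$
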